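# Early Mistakes Can Be Repaired: A Sampler Combination Framework with Bounded Regret against the Best Mixture

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that estimates an aggregate from $n$ draws may have $k$ samplers to choose from. The bandit framework SamComb matches the variance of the best one up to a relative gap of $O(\ln n/n)$, with a constant that deteriorates when samplers have similar quality. We remove the logarithm and this deterioration, and we replace the best sampler by the best *mixture* of samplers. If every sampler's single-draw estimate is bounded by $B$, our estimator is exactly unbiased and has variance at most $V^*/n+O(B^2k\ln k)/n^2$, where $V^*$ is the variance of the best mixture. This holds for every table and every budget. The second term is optimal among all estimators up to the factor $\ln k$. We also show that the usual adaptive estimator, which weights each draw by the distribution that produced it, must lose a factor $\ln n$ in this term under every allocation rule.

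## 1 INTRODUCTION

Approximate query engines answer a query such as

```
SELECT SUM(amount) FROM orders WHERE region = 'West'
```

from a random sample. Which sampling distribution is accurate depends on both the predicate and the data. Peng et al. [17] therefore proposed SamComb, which treats samplers as bandit arms. Their main guarantee (Lemma 6 of [17]) is a variance within a factor $1+O(\ln n/n)$ of that of the best sampler. Neufeld et al. [15] obtained guarantees of this kind for general Monte Carlo estimators. As in [15], we call $n^2$ times the excess mean squared error the *regret*.

**A stronger benchmark.** SamComb stores the probability of each tuple under each sampler, but weights a drawn tuple using only one of them. Reading all $k$ probabilities lets us sample from, and weight by, any mixture. The best mixture is never worse than the best sampler and can be arbitrarily better.

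**The logarithmic barrier.** Standard online learning [2, 9] competes with the best mixture at regret $O(B^2k\ln n)$. The logarithm arises because the mixture used in round $t$ has excess variance of order $1/t$. Better learning cannot remove it (Theorem 3).

**MixRepair framework.** We postpone the weighting of early draws. Later, each early draw receives several companion draws, chosen so that the group as a whole follows a nearly optimal mixture. Two difficulties arise. The weights depend on later draws, which depend on the early ones, and this threatens unbiasedness. Also, a draw from a useless sampler cannot be repaired, so the total cost of such draws must be bounded uniformly over tables.

Our contributions are these.

1. We give an exactly unbiased estimator with regret $O(B^2k\ln k)$ against the best mixture (Theorem 1). No separation, curvature or uniqueness condition is needed.
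2. We prove that every estimator has worst-case regret $\Omega(B^2k)$ (Theorem 2).
3. We prove that online averages, which include SamComb's default estimator, have worst-case regret $\Omega(B^2\ln n)$ already for $k=2$ (Theorem 3).

| Method | Benchmark | Regret |
|---|---|---|
| Bandit allocation [15, 17] | best sampler | $O(\ln n)$ per instance, order $\sqrt{kn}$ in the worst case |
| Exponential weights [9], applied to this problem | best mixture | $O(B^2k\ln n)$ |
| **MixRepair** | **best mixture** | $O(B^2k\ln k)$ |

Section 2 states the problem and the main theorem. Sections 3–5 build and analyze the estimator, Section 6 gives the lower bounds, and Section 7 discusses earlier work. Longer proofs are in the appendix.

## 2 PROBLEM FORMALIZATION

### 2.1 Samplers and Mixtures

A table has $N$ tuples. Tuple $x$ contributes $y(x)\in\mathbb R$, which is zero if $x$ fails the predicate. The answer is $\mu=\sum_xy(x)$. A sampler is a strictly positive probability distribution on tuples, and we have samplers $p_1,\dots,p_k$ with $k\ge2$.

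Let $\Delta$ be the probability simplex in $\mathbb R^k$, with vertices $e_i$. Vector inequalities are coordinatewise, and $p[f]=\sum_xp(x)f(x)$. The letter $C$ denotes absolute constants.

**DEFINITION 1 (MIXTURE QUALITY).** For $\alpha\in\Delta$, let
$$p_\alpha=\sum_i\alpha_ip_i,\qquad h_\alpha=y/p_\alpha,\qquad V(\alpha)=p_\alpha[(h_\alpha-\mu)^2].$$
Fix a minimizer $\alpha^*$ of $V$. Put $V^*=V(\alpha^*)$ and $V_{\min}=\min_iV(e_i)$.

**EXAMPLE 1.** For $y=(1,1)$, $p_1=(\frac14,\frac34)$ and $p_2=(\frac34,\frac14)$, we have $V_{\min}=\frac43$ and $V^*=0$.

### 2.2 Mixture Combination Problem

One draw calls one sampler and returns $x$, $y(x)$ and $p_1(x),\dots,p_k(x)$. To draw from $p_\alpha$, we call sampler $i$ with probability $\alpha_i$. We assume a known $B>0$ such that
$$|y(x)|\le Bp_i(x)\quad\text{for all }i,x.\tag{1}$$
SamComb's guarantees likewise use the ranges of the functions $(y/p_i)^2$. Whenever some tuple fails the predicate, the largest of these ranges is a valid $B^2$.

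**PROBLEM 1.** Using $n$ adaptive draws, output $\hat\mu$ with small regret
$$\mathrm{Reg}_n=n^2\,\mathbb E(\hat\mu-\mu)^2-nV^*.$$

**THEOREM 1.** *For every $n\ge1$ and $k\ge2$, there is a procedure such that, for all samplers and tables satisfying (1),*
$$\mathbb E\hat\mu=\mu,\qquad \mathrm{var}(\hat\mu)\le\frac{V^*}{n}+\frac{CB^2k\ln k}{n^2}.$$

When $V_{\min}>0$, the gap defined in [17] therefore satisfies
$$\frac{\mathrm{var}(\hat\mu)-V_{\min}/n}{V_{\min}/n}\le-\Big(1-\frac{V^*}{V_{\min}}\Big)+\frac{CB^2k\ln k}{nV_{\min}}.$$
It is at most $O(1/n)$, and it is eventually negative if some mixture beats every sampler.

## 3 SAMPLER COMBINATION FRAMEWORK

### 3.1 A Stream That Ignores the Allocation

Let $\nu(x)=|y(x)|/(2B)$, and give the remaining probability to a symbol $\perp$. By (1), $\nu(x)\le p_\alpha(x)/2$ for all $\alpha$, so $\nu(\perp)\ge1/2$. After drawing $X_t\sim p_{\beta_t}$, set $Y_t=X_t$ with probability $\nu(X_t)/p_{\beta_t}(X_t)$, and set $Y_t=\perp$ otherwise. We learn only from the $Y_t$, but every $X_t$ enters the estimate.

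**LEMMA 1.** *Suppose each $\beta_t$ is a function of $Y_1,\dots,Y_{t-1}$. Then the $Y_t$ are i.i.d. with law $\nu$. Given all of them, the $X_t$ are independent, with $X_t=Y_t$ if $Y_t\ne\perp$ and $X_t\sim(p_{\beta_t}-\nu)/\nu(\perp)$ otherwise.*

PROOF. Given the past, $(X_t,Y_t)$ equals $(x,x)$ with probability $\nu(x)$, and $(x,\perp)$ with probability $p_{\beta_t}(x)-\nu(x)$. Multiplying over $t$ gives the stated joint law. □

### 3.2 Model as Convex Learning

For a tuple with $\nu(x)>0$, let $r_i=Bp_i(x)/|y(x)|\ge1$. Write $u_v=\langle v,r\rangle$ for $v\in\mathbb R^k$, and define the loss $\ell(\alpha)=1/u_\alpha$. On $\perp$, the loss and every expression in $u$ are zero.

Let $\ell_t$ be the loss of $Y_t$. Put $L=\mathbb E_\nu\ell$ and $R=L-L(\alpha^*)$. On $\Delta$, the loss is convex with values in $[0,1]$. Moreover $e^{-\ell}$ is concave, because $e^{-1/u}$ is concave for $u\ge1/2$. Direct calculation gives
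$$L(a)-L(c)=\langle\nabla L(c),a-c\rangle+D(a,c),\qquad D(a,c)=\mathbb E_\nu\frac{(u_a-u_c)^2}{u_au_c^2},\tag{2}$$
$$V(a)-V^*=2B^2R(a),\qquad p_a[(h_a-h_c)^2]=2B^2D(a,c).\tag{3}$$
If $c$ minimizes $L$ on a convex set containing $a$, then (2) implies
$$D(a,c)\le L(a)-L(c).\tag{4}$$

For a compact convex $P\subseteq\Delta$ of dimension $k-1$, let $\bar a_t(P)$ be the mean of the density on $P$ proportional to $\exp(-\sum_{t'<t}\ell_{t'})$. This is the exponential weights rule of [9]. Appendix A proves the following auxiliary bound.

**LEMMA 2.** *For integers $1\le t_0<t_1$,*
$$\sum_{t=t_0+1}^{t_1}\mathbb E\big[L(\bar a_t(P))-\min_PL\big]\le k\ln(4t_1/t_0).$$

### 3.3 Framework

If $n<8k$, any single sampler has regret at most $8kB^2$. So assume $n\ge8k$, and put
$$s=4k,\qquad m=\lfloor n/(2s)\rfloor,\qquad n_2=n-sm,\qquad P(\beta)=\{\alpha\in\Delta:\alpha\ge\beta/s\}.$$
Then $m\ge n/(16k)$ and $n_2\ge n/2$. MixRepair runs in three phases.

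1. *Allocation Phase.* For $t\le m$, draw $X_t\sim p_{\beta_t}$, where a strategy from Section 4 chooses $\beta_t$.
2. *Calibration Phase.* For $m<t\le m+n_2$, draw $X_t\sim p_{\beta_t}$ with $\beta_t=\bar a_t(\Delta)$. Let $\mathcal Y$ be the $n_2$ symbols $Y_t$ of this phase.
3. *Combination Phase.* For each $t\le m$, run exponential weights afresh on $P(\beta_t)$, using only $\mathcal Y$. Let $\hat a_t$ be the average of its last $\lceil n_2/2\rceil$ iterates. Put $\gamma_t=(s\hat a_t-\beta_t)/(s-1)\in\Delta$, and draw companions $X_{t,1},\dots,X_{t,s-1}$ independently from $p_{\gamma_t}$.

This uses exactly $n$ draws. The output is
$$\hat\mu=\frac1n\left[\sum_{t\le m}\Big(h_{\hat a_t}(X_t)+\sum_{l=1}^{s-1}h_{\hat a_t}(X_{t,l})\Big)+\sum_{t=m+1}^{m+n_2}h_{\beta_t}(X_t)\right].$$

## 4 ALLOCATION PHASE

### 4.1 Repair Cost and Confidence Regions

The part of an early mistake that survives an ideal repair is
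$$G(\beta)=s\min_{P(\beta)}R.$$
The goal of this phase is to keep $\sum_{t\le m}\mathbb EG(\beta_t)$ bounded. Put $d_i=G(e_i)/s\in[0,1]$. Convexity of $R$ gives
$$G(\beta)\le s\sum_i\beta_id_i,\qquad G(\beta)\le4R(\alpha)\ \text{ for all }\alpha\in\Delta\text{ with }\alpha\ge\beta/4.\tag{5}$$
For the first bound, average the minimizers over the sets $P(e_i)$ with weights $\beta_i$. For the second, use $\alpha/k+(1-1/k)\alpha^*\in P(\beta)$.

Let $\hat L_t=t^{-1}\sum_{t'\le t}\ell_{t'}$, and let $\hat\alpha_t$ minimize it on $\Delta$. For $\lambda>0$, define
$$A(\lambda)=\{\alpha\in\Delta:R(\tfrac{\alpha+\alpha^*}2)\le\lambda\},\qquad \hat A_t(\lambda)=\{\alpha\in\Delta:\hat L_t(\tfrac{\alpha+\hat\alpha_t}2)\le\hat L_t(\hat\alpha_t)+\lambda\}.$$
These sets are compact and convex, have dimension $k-1$, and increase with $\lambda$. From the definitions,
$$\alpha\in A(\lambda)\text{ and }\alpha_i\ge1/(2k)\quad\Longrightarrow\quad d_i\le\lambda.\tag{6}$$

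**LEMMA 3.** *Fix $t\ge1$ and $\lambda>0$. Except with probability at most $4k^2e^{-t\lambda/(40k^2)}$,*
$$A(\lambda)\subseteq\hat A_t(2000k^2\lambda)\quad\text{and}\quad\hat A_t(\lambda)\subseteq A(2000k^2\lambda).$$

The proof is in Appendix B. Both strategies below take $\beta_1=e_1$, which costs at most $s$.

### 4.2 Greedy

Greedy sets $\beta_{t+1}=e_i$, where $i$ is a largest coordinate of $\hat\alpha_t$. This simple rule already has a cost independent of $n$.

**LEMMA 4.** *Greedy satisfies $\sum_{t\le m}\mathbb EG(\beta_t)\le Ck^6\ln k$.*

PROOF. Suppose $d_i>0$ and $\beta_{t+1}=e_i$. Then $\hat\alpha_t\notin A(d_i/2)$ by (6), although $\hat\alpha_t$ lies in every $\hat A_t(\lambda)$. So the inclusions of Lemma 3 fail at $\lambda=d_i/(4000k^2)$. The expected number of such rounds is at most
$$\sum_{t\ge1}\min\{1,4k^2e^{-td_i/(160000k^4)}\}\le Ck^4\ln k/d_i.$$
Each costs $4kd_i$. Summing over $i$ completes the proof. □

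### 4.3 Tracking

Our second strategy has nearly linear cost in $k$. It divides a confidence region into cells and assigns an expert to each. A master averages the experts, and each expert moves toward the master within its cell. Repairable errors are then shared by master and expert, and they cancel when the two losses are compared.

Set
$$K=(10k)^4,\qquad\delta=K^{-5},\qquad\epsilon=K^{-20},\qquad W=K^{21}.$$

**Labels.** Let $A\subseteq\Delta$ be compact and convex of dimension $k-1$, and let $b_i=\max_{\alpha\in A}\alpha_i>0$. Put $g(z)=\lceil\epsilon^{-1}\ln z\rceil$, with $g(0)=-\infty$. The *$A$-label* of $\alpha\in A$ has $i$-th entry $g(\alpha_i)$ if $g(\alpha_i)>g(b_i)-W$, and $*$ otherwise. Each entry has at most $W$ possible numerical values.

A label with $q$ numerical entries has weight $(kW)^{-q}$. For $A'\subseteq A$, let $\Pi_A(A')$ be the total weight of the distinct $A$-labels of points of $A'$. Write $\Pi(A)=\Pi_A(A)$. If $A'$ is also compact and convex of dimension $k-1$, then
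$$(kW)^{-k}\le\Pi(A)\le e,\qquad\Pi(A')\le e\,\Pi_A(A')\le e\,\Pi(A).\tag{7}$$
Indeed, all possible labels together weigh $(1+1/k)^k\le e$. Moreover, the $A'$-label of a point agrees with its $A$-label wherever the latter is numerical. So the $A'$-labels compatible with one $A$-label weigh at most $(1+1/k)^k$ times as much as it does.

**Cells.** Let $\bar c$ be the average of $k$ points of $A$ that attain $b_1,\dots,b_k$. Then $\alpha\le k\bar c$ for all $\alpha\in A$. Put $\phi(\alpha)=(1-\delta)\alpha+\delta\bar c$. The cell $Q_\sigma$ is the closure of the image under $\phi$ of the points with label $\sigma$. It is convex, and
$$a\le e^\epsilon a'\quad\text{for all }a,a'\in Q_\sigma.\tag{8}$$
This is immediate for numerical entries. For an entry $*$, it follows from $\alpha_i\le b_ie^{-\epsilon(W-1)}\le\epsilon\delta\bar c_i$.

**Algorithm 1: Tracking strategy.** Block $j\ge0$ consists of the rounds $K^j<t\le\min(K^{j+1},m)$. At its start, form the cells of $A=\hat A_{K^j}(K^{2-j})$. Start expert $\sigma$ at any point $a^0_\sigma\in Q_\sigma$, with the weight of its label. Let $\|v\|_\sigma^2=\sum_i(v_i/a^0_{\sigma,i})^2$. In each round $t$ of the block:

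1. Let $\omega_t$ be the average of the experts' points $a_{\sigma,t}$ under their normalized weights.
2. Obtain $\beta_t$ by zeroing the entries of $\omega_t$ below $1/(2k)$ and renormalizing. Draw $X_t$ and $Y_t$.
3. Multiply the weight of each expert $\sigma$ by $\exp(-\ell_t(a_{\sigma,t}))$.
4. With $f_{\sigma,t}(a)=\ell_t\big(a+\frac12(\omega_t-a_{\sigma,t})\big)-\ell_t(a)$, set
$$a_{\sigma,t+1}=\arg\max_{a\in Q_\sigma}\Big\{\epsilon\langle\nabla f_{\sigma,t}(a_{\sigma,t}),a\rangle-\tfrac12\|a-a_{\sigma,t}\|_\sigma^2\Big\}.$$

Note that $\omega_t\in\phi(A)\subseteq A$ and $\beta_t\le2\omega_t$.

**Theoretical Guarantee.** Write $A_j=A(K^{-j})$ and $\Psi_j=\ln\Pi(A_j)$ for $j\in\mathbb Z$. These are deterministic. Let $\mathcal E_j$ be the event that the region $A$ of block $j$ satisfies $A_{j-1}\subseteq A\subseteq A_{j-3}$.

**LEMMA 5.** *For every block $j$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E_j}\sum_{t\in\text{block }j}G(\beta_t)\Big]\le C+2(\Psi_{j-3}-\Psi_{j+7}).$$

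The proof is in Appendix C. The number of blocks grows with $n$, but we need this bound for only $O(k)$ of them.

**LEMMA 6.** *Tracking satisfies $\sum_{t\le m}\mathbb EG(\beta_t)\le Ck\ln k$.*

PROOF. At $t=K^j$ and $\lambda=K^{l-j}$ with $l\ge1$, the failure probability in Lemma 3 is at most
$$4k^2\exp(-2.5K^{l/2})\le K^{-10l}.\tag{9}$$
Here we used $\sqrt K=100k^2\ge400$. Since $K\ge2000k^2$, taking $l=1,2$ gives $\Pr(\mathcal E_j^c)\le2K^{-10}$.

For $d_i>0$, define the integer $l=l(i,j)$ by $K^{l-j}<d_i\le K^{l+1-j}$. For fixed $i$, different blocks give different values of $l$. Call block $j$ *critical* if $|l(i,j)|\le2$ for some $i$. There are at most $5k$ critical blocks.

Sum Lemma 5 over the critical blocks, one residue class modulo 10 at a time. If $j'\ge j+10$, then $\Psi_{j'-3}\le\Psi_{j+7}+1$ by (7). So $q$ blocks in one class have
$$\sum(\Psi_{j-3}-\Psi_{j+7})\le q+k\ln(kW).$$
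The critical blocks on which $\mathcal E_j$ holds therefore cost at most $Ck\ln k$ in expectation.

For all remaining cases, use the first bound in (5). Sampler $i$ contributes nothing if $d_i=0$. Otherwise it contributes at most $sK^{j+1}d_i\le sK^{l+2}$ to block $j$, and only if $\beta_{t,i}>0$ somewhere in the block. There are three cases.

- If $l\le-3$, these contributions sum to at most $2s/K$.
- If $|l|\le2$, the block is critical, so $\mathcal E_j$ must have failed. The expected sum is at most $5sK^4\cdot2K^{-10}$.
- If $l\ge3$ and $\beta_{t,i}>0$, then $\omega_t\notin A(K^{l-j})$ by (6), although $\omega_t\in\hat A_{K^j}(K^{l-1-j})$. By (9), this happens in the block with probability at most $K^{-10(l-1)}$. The expected sum is at most $s\sum_{l\ge3}K^{12-9l}$.

Over all $k$ samplers, these three terms total less than 1. □

## 5 COMBINATION PHASE

We now show that the repair is unbiased and nearly as good as an ideal one.

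**LEMMA 7.** *Suppose each $\beta_t$ in the allocation phase is a function of $Y_1,\dots,Y_{t-1}$. Then $\mathbb E\hat\mu=\mu$ and*
$$\mathrm{Reg}_n\le2B^2\sum_{t\le m}\mathbb EG(\beta_t)+4B^2\big(5k+k\ln(64k)\big).$$

PROOF SKETCH. An early draw and its companions form a stratified sample from $p_{\hat a_t}$. The delicate term is the covariance between the first two phases, since each determines the other's weights. Lemma 1 reduces it to the covariance of two weight-estimation errors, both of which have variance bounded independently of $n$. The complete proof is in Appendix D. □

PROOF OF THEOREM 1. The case $n<8k$ was covered in Section 3.3. Otherwise, use Tracking and combine Lemmas 6 and 7. □

With Greedy, Lemmas 4 and 7 give the same theorem with $k^6\ln k$ in place of $k\ln k$.

## 6 LOWER BOUNDS

**THEOREM 2.** *For $n\ge k\ge2$, there are $k$ samplers such that every procedure, biased or not, has $\mathrm{Reg}_n\ge(k-1)B^2/2048$ on some table satisfying (1).*

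PROOF. Let $d=k-1$ and $\tau=1/(4n)$, and use tuples $0,\dots,d$. Put $w_k=(1,\tau,\dots,\tau)$. For $i\le d$, obtain $w_i$ by adding $d\tau$ to entry $i$ of $w_k$. Each vector has total mass in $[1,2]$. Let $p_i$ be its normalization.

For independent fair bits $\eta_1,\dots,\eta_d$, set
$$y=\tfrac B4\big(1,\tau(1+\eta_1),\dots,\tau(1+\eta_d)\big).$$
Then $y\le Bw_i/2\le Bp_i$. Also, $4y/B$ is the convex combination of $w_1,\dots,w_k$ with coefficients $\eta_i/d$ for $i\le d$. Thus $y$ is proportional to a mixture, and $V^*=0$.

Every draw misses tuple 0 with probability at most $2d\tau$. So at least $d/2$ of the other tuples remain unseen in expectation. Given the transcript, their bits are still independent and fair. The average mean squared error is therefore at least $\frac d2\cdot\frac14(B\tau/4)^2=dB^2/(2048n^2)$. □

Call an estimator an *online average* if it equals $n^{-1}\sum_th_{\beta_t}(X_t)$, where $X_t\sim p_{\beta_t}$ and $\beta_t$ is chosen from the past in any way. SamComb with proportional-to-size weights is the case in which every $\beta_t$ is a vertex.

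**THEOREM 3.** *For every $n$, there are two samplers such that every online average has $\mathrm{Reg}_n\ge B^2(\ln n)/640$ on some table satisfying (1).*

The proof, in Appendix E, is a standard application of the van Trees inequality. It shows that changing the allocation rule alone cannot yield Theorem 1.

## 7 RELATED WORK

**Best Sampler.** SamComb [17] and the bandit reduction of Neufeld et al. [15] are the closest work. The logarithmic and $\sqrt{kn}$ lower bounds of [15] concern sample means under bandit feedback. They do not apply here, since we read all $k$ probabilities of each drawn tuple. With this feedback, weighted averaging [10] over the $k$ vertices already has bounded regret against the best single sampler. The substance of Theorem 1 is bounded regret against all mixtures.

**Best Mixture.** Borsos et al. [2] exploit exp-concavity to learn mixture weights, with regret $\tilde O(n^{4/5})$. They allow adversarial losses and do not assume (1), so our theorem does not cover their setting. Under (1), exp-concavity and [9] give $O(B^2k\ln n)$, which we regard as the baseline.

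He and Owen [8] study the convexity of the design problem. First-order asymptotic optimality is known for two-stage mixtures [12], adaptive importance sampling [6] and adaptive acquisition from several logging policies [1]. Some of these works use control variates and so target a variance below $V^*$. We know of no earlier uniform regret bound against the best mixture that is independent of $n$.

**Techniques.** Weighting a group by its average distribution is the balance heuristic [16, 20]. Reweighting past draws is the idea of adaptive multiple importance sampling [5]. Lemma 1 is rejection sampling, which has been applied to adaptively collected data before [4].

Logarithm-free risk bounds for exp-concave losses appear in [11, 13]. Lemma 2 combines [9] with suffix averaging [18] and localization in the style of Catoni [3]. Midpoint losses are used in [19], and the proof of Lemma 3 uses the local norm of interior-point methods [14]. Tracking is built from weighted averaging [10] and online gradient ascent [21].

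## 8 CONCLUSION

For $n\ge k$, the minimax regret against the best mixture lies between constant multiples of $B^2k$ and $B^2k\ln k$, and an exactly unbiased estimator attains the upper bound. Whether the factor $\ln k$ is necessary remains open.

Our results count draws and do not bound running time. The constants are large, the exponential weights rule requires integrals in dimension $k-1$, and Tracking may maintain $e^{O(k\ln k)}$ experts. Greedy avoids the experts at the price of a worse dependence on $k$. We have not evaluated either strategy experimentally.

## APPENDIX

## A PROOF OF LEMMA 2

Let $c$ minimize $L$ on $P$. Put $\xi_t(a)=\ell_t(a)-\ell_t(c)$ and $R_P=L-L(c)$, and let
$$I_t=\int_P\exp\Big(-\sum_{t'\le t}\xi_{t'}(a)\Big)\,da.$$
Concavity of $e^{-\ell_t}$ gives $\xi_t(\bar a_t(P))\le\ln(I_{t-1}/I_t)$. So the sum in the lemma is at most $\mathbb E\ln I_{t_0}-\mathbb E\ln I_{t_1}$.

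Since $u_a\ge1$, (4) gives $\mathbb E\xi_t(a)^2\le D(a,c)\le R_P(a)$. For $|\xi|\le1$ we have $e^{-\xi}\le1-\xi+\frac34\xi^2$, so $\mathbb Ee^{-\xi_t(a)}\le e^{-R_P(a)/4}$. Apply Jensen's inequality to the logarithm, and then to the convex functional $f\mapsto\ln\int e^f$:
$$\mathbb E\ln I_{t_0}\le\ln\int_Pe^{-t_0R_P/4},\qquad\mathbb E\ln I_{t_1}\ge\ln\int_Pe^{-t_1R_P}.$$

Let $\theta=t_0/(4t_1)$. The map $a\mapsto c+\theta(a-c)$ sends $P$ into itself, and $R_P(c+\theta(a-c))\le\theta R_P(a)$. Hence
$$\int_Pe^{-t_1R_P}\ge\theta^{k-1}\int_Pe^{-t_0R_P/4},$$
which proves the lemma. □

## B PROOF OF LEMMA 3

Let $c$ minimize $L(\alpha)-\lambda\sum_i\ln\alpha_i$ on $\Delta$, and put $S(\alpha)=\sum_i\alpha_i/c_i$. First-order optimality gives
$$\langle\nabla L(c),\alpha-c\rangle=\lambda(S(\alpha)-k)\quad\text{for }\alpha\in\Delta.$$
For $F\in\{L,\hat L_t\}$, let $\mathbb E_F$ be the corresponding true or empirical expectation. Define $D_F$ as in (2), and put
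$$H_F(v)=\mathbb E_F[u_v^2/u_c^3],\qquad\|v\|^2=\sum_iv_i^2/c_i^2+H_L(v)/\lambda.$$

**First Part: concentration.** Take an orthonormal basis $\zeta_1,\dots,\zeta_k$ for this norm, and let $\xi_a=u_{\zeta_a}/u_c$. Then $|\xi_a|\le\max_i|\zeta_{a,i}|/c_i\le1$ and $\mathbb E_\nu[\xi_a^2/u_c]\le\lambda$.

Thus the variables $\xi_a/u_c$ and $\xi_a\xi_b/u_c$ are bounded by 1 in absolute value and have second moments at most $\lambda$. There are at most $2k^2$ of them. By Bernstein's inequality, each empirical mean is within $\lambda/(4k)$ of its expectation, except with probability $2e^{-t\lambda/(40k^2)}$.

Assume that all these bounds hold. Then, for both choices of $F$ and all $v$,
$$|\langle\nabla F(c)-\nabla L(c),v\rangle|\le\lambda\|v\|/4,\qquad|H_F(v)-H_L(v)|\le\lambda\|v\|^2/2.\tag{10}$$
Put $U(\alpha)=S(\alpha)+D_F(\alpha,c)/\lambda$. Identity (2), applied to $F$, gives
$$\big|(F(\alpha)-F(c))/\lambda-U(\alpha)+k\big|\le\|\alpha-c\|/4.\tag{11}$$

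**Second Part: each region lies in a ball.** Since $u_\alpha\le S(\alpha)u_c$, we have $H_F(\alpha-c)\le S(\alpha)D_F(\alpha,c)$. By (10),
$$\|\alpha-c\|^2\le2\big(S(\alpha)^2+k+S(\alpha)D_F(\alpha,c)/\lambda\big)\le4(U(\alpha)+k)^2.$$
Together with (11), this gives
$$F(\alpha)-F(c)\ge\lambda(\|\alpha-c\|/4-2k).\tag{12}$$
Let $z$ be the chosen minimizer of $F$. By (11) and (12),
$$\|z-c\|\le8k,\qquad F(c)-F(z)\le2k\lambda,\qquad D_F(z,c)\le3k\lambda.$$
Write $\bar\alpha=(\alpha+z)/2$. If $F(\bar\alpha)\le F(z)+\lambda$, then (12) gives $\|\bar\alpha-c\|\le8k+4\le10k$. Hence $\|\alpha-c\|\le28k$.

**Third Part: the ball lies in each larger region.** Suppose $\alpha\in\Delta$ and $\|\alpha-c\|\le28k$. Then $\|\bar\alpha-c\|\le18k$, so $S(\bar\alpha)-k\le18k^{3/2}$.

Where $u_{\bar\alpha}\ge u_c/4$, the integrand of $D_F(\bar\alpha,c)$ is at most 4 times that of $H_F(\bar\alpha-c)$. Elsewhere $u_z\le2u_{\bar\alpha}<u_c/2$. There the integrand is at most $1/u_{\bar\alpha}\le2/u_z$, which is at most 8 times the integrand of $D_F(z,c)$. Therefore
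$$D_F(\bar\alpha,c)\le6\lambda(18k)^2+24k\lambda.$$
By (11) and $k\ge2$,
$$F(\bar\alpha)-F(z)\le\lambda\big(1944k^2+18k^{3/2}+30.5k\big)\le2000k^2\lambda.$$
Applying the second part to one choice of $F$ and the third part to the other proves both inclusions. □

## C PROOF OF LEMMA 5

Condition on a history before block $j$ for which $\mathcal E_j$ holds. It suffices to prove the bound conditionally, since its right side is nonnegative for $C\ge2$ by (7). All sums run over the block, which has at most $K^{j+1}$ rounds.

**First Part: two estimates.** By (2),
$$\rho(\alpha):=2R\Big(\frac{\alpha+\alpha^*}2\Big)=\langle\nabla L(\alpha^*),\alpha-\alpha^*\rangle+\mathbb E_\nu\frac{(u_\alpha-u_{\alpha^*})^2}{(u_\alpha+u_{\alpha^*})u_{\alpha^*}^2}.$$
Both terms are nonnegative on $\Delta$. We have $\alpha^*\in A$ and $\rho\le2K^{3-j}$ on $A$. Every $a\in\phi(A)$ satisfies $a\ge\delta\bar c\ge(\delta/k)\alpha$ for all $\alpha\in A$. Consequently,
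$$u_a\ge\frac\delta ku_{\alpha^*},\qquad u_a\ge\frac\delta{2k}(u_\alpha+u_{\alpha^*})\quad\text{for all }\alpha\in A.\tag{13}$$

Let $z=\phi(\alpha)$ with $\alpha\in A_{j+7}$. Then
$$(u_z-u_{\alpha^*})^2\le2(u_\alpha-u_{\alpha^*})^2+2\delta^2(u_{\bar c}-u_{\alpha^*})^2.$$
Insert this into (2) for $R(z)$, and apply (13) with $\alpha$ and with $\bar c$. Since the gradient term is affine and nonnegative,
$$R(z)\le\frac{4k}\delta\rho(\alpha)+4k\delta\rho(\bar c)\le16kK^{-j-2}\le K^{-j-1}.\tag{14}$$

For $a,a'\in\phi(A)$, (13) also gives $\mathbb E_\nu[(u_{a'}-u_{\alpha^*})^2/u_a^3]\le2(k/\delta)^3\rho(a')$. Using this for both $a'$ and $a$ yields
$$\mathbb E_\nu\frac{(u_{a'}-u_a)^2}{u_a^3}\le16k^3K^{18-j}\le\frac1{\epsilon K^{j+1}}.\tag{15}$$

**Second Part: one expert.** Call $\sigma$ *good* if it is the $A$-label of some $\alpha\in A_{j+7}$. Fix such $\sigma$ and $\alpha$, and let $z=\phi(\alpha)\in Q_\sigma$. Abbreviate $a_t=a_{\sigma,t}$, $f_t=f_{\sigma,t}$ and $v_t=(\omega_t-a_t)/2$.

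By (8), every $a\in Q_\sigma$ satisfies
$$a\ge\tfrac34a_t,\qquad a+v_t\ge\tfrac12\omega_t+\tfrac14a_t.\tag{16}$$
In particular, $z+v_t\in\Delta$ and $z+v_t\ge\beta_t/4$. The vector $v_t$ is determined before round $t$, so (5) and (14) give
$$\sum_t\mathbb EG(\beta_t)\le4\sum_t\mathbb ER(z+v_t)\le4+4\sum_t\mathbb Ef_t(z).\tag{17}$$

If $Y_t=\perp$, then $f_t=0$. Otherwise $f_t(a)=\psi(u_a)$, where $\psi(u)=1/(u+u_{v_t})-1/u$. For $a\in Q_\sigma$, (16) and the mean value theorem give
$$|\psi'(u_a)|\le C|u_{v_t}|/u_{a_t}^3,\qquad|\psi''(u_a)|\le C|u_{v_t}|/u_{a_t}^4.$$
Let
$$\Gamma_t=\frac{u_{v_t}^2+(u_z-u_{a_t})^2}{u_{a_t}^3}.$$
By (15), $\epsilon\sum_t\mathbb E\Gamma_t\le2$. By (8), $|u_z-u_{a_t}|\le2\epsilon u_{a_t}$. Taylor's theorem therefore gives
$$f_t(z)-f_t(a_t)\le\langle\nabla f_t(a_t),z-a_t\rangle+C\epsilon\Gamma_t.$$

Step 4 of Algorithm 1 is projected gradient ascent with step size $\epsilon$ in the Euclidean norm $\|\cdot\|_\sigma$. Its standard guarantee [21], valid for any sequence of gradient vectors and any $z\in Q_\sigma$, is
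$$\sum_t\langle\nabla f_t(a_t),z-a_t\rangle\le\frac{\|z-a^0_\sigma\|_\sigma^2}{2\epsilon}+\frac\epsilon2\sum_t\|\nabla f_t(a_t)\|_{\sigma,*}^2,$$
where $\|\cdot\|_{\sigma,*}$ is the dual norm.

By (8), $\|z-a^0_\sigma\|_\sigma^2\le4k\epsilon^2$ and $\|r\|_{\sigma,*}\le u_{a^0_\sigma}\le2u_{a_t}$. Since $\nabla f_t(a_t)=\psi'(u_{a_t})r$ and $u_{a_t}\ge1$, we get $\|\nabla f_t(a_t)\|_{\sigma,*}^2\le C\Gamma_t$. Thus
$$\sum_t\mathbb E[f_t(z)-f_t(a_t)]\le2k\epsilon+C\epsilon\sum_t\mathbb E\Gamma_t\le C.$$
Convexity gives $f_t(a_t)\le\frac12(\ell_t(\omega_t)-\ell_t(a_t))$. So (17) becomes
$$\sum_t\mathbb EG(\beta_t)\le C+2\,\mathbb E\sum_t\big(\ell_t(\omega_t)-\ell_t(a_{\sigma,t})\big)\quad\text{for every good }\sigma.\tag{18}$$

**Third Part: the master.** Let $\mathrm{wt}(\sigma)$ be the initial weight of $\sigma$, and let $\Lambda_\sigma=\sum_t\ell_t(a_{\sigma,t})$. The numbers $q_\sigma=\mathrm{wt}(\sigma)/\Pi_A(A_{j+7})$ form a probability distribution on the good labels.

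By concavity of $e^{-\ell_t}$, round $t$ multiplies the total weight by at most $e^{-\ell_t(\omega_t)}$. Keeping only the good labels and applying Jensen's inequality, we obtain
$$\sum_t\ell_t(\omega_t)\le-\ln\sum_\sigma\frac{\mathrm{wt}(\sigma)}{\Pi(A)}e^{-\Lambda_\sigma}\le\ln\frac{\Pi(A)}{\Pi_A(A_{j+7})}+\sum_{\sigma\text{ good}}q_\sigma\Lambda_\sigma.$$
By (7), the logarithm on the right is at most $\Psi_{j-3}-\Psi_{j+7}+2$. Averaging (18) with weights $q_\sigma$ proves the lemma. □

## D PROOF OF LEMMA 7

Let $\mathcal I=(X_t,Y_t)_{t\le m}$. By Lemma 1, $\mathcal I$ and $\mathcal Y$ are independent. Sums over $t>m$ refer to the calibration phase.

Let $c_t$ be a minimizer of $L$ on $P(\beta_t)$, chosen as a function of $\beta_t$. Apply Lemma 2 conditionally on $\beta_t$, with $t_0=\lfloor n_2/2\rfloor$ and $t_1=n_2$. By convexity,
$$\mathbb E[L(\hat a_t)-L(c_t)]\le\frac{k\ln12}{n/4}\le\frac{10k}n.$$
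Summing this bound, and applying Lemma 2 once more with $t_0=m$, gives
$$s\sum_{t\le m}\mathbb E[L(\hat a_t)-L(c_t)]\le5k,\qquad\sum_{t>m}\mathbb ER(\beta_t)\le k\ln(64k).\tag{19}$$

**First Part: unbiasedness and variances.** Since $p_{\beta_t}+(s-1)p_{\gamma_t}=sp_{\hat a_t}$, we have $n(\hat\mu-\mu)=Z_1+Z_2+Z_3$, where
$$Z_1=\sum_{t\le m}\big(h_{\hat a_t}(X_t)-p_{\beta_t}[h_{\hat a_t}]\big),\qquad Z_2=\sum_{t>m}\big(h_{\beta_t}(X_t)-\mu\big),$$
$$Z_3=\sum_{t\le m}\sum_{l=1}^{s-1}\big(h_{\hat a_t}(X_{t,l})-p_{\gamma_t}[h_{\hat a_t}]\big).$$

Given $\mathcal Y$, the allocation phase keeps its law and $\hat a_t$ is determined before round $t$. So $Z_1$ is conditionally a sum of martingale differences. The same is true of $Z_2$ given $\mathcal I$. Given the first two phases, the terms of $Z_3$ are independent and centered. Hence $\hat\mu$ is unbiased, and $Z_3$ is uncorrelated with $Z_1$ and $Z_2$.

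Bounding each conditional variance by the second moment about $\mu$ gives
$$\mathbb EZ_1^2+\mathbb EZ_3^2\le s\sum_{t\le m}\mathbb EV(\hat a_t),\qquad\mathbb EZ_2^2=\sum_{t>m}\mathbb EV(\beta_t).$$
Using (3), (19) and $G(\beta_t)=sR(c_t)$, we obtain
$$\mathrm{Reg}_n\le2B^2\Big(\sum_{t\le m}\mathbb EG(\beta_t)+5k+k\ln(64k)\Big)+2\,\mathbb E[Z_1Z_2].\tag{20}$$

**Second Part: the covariance.** Define $Z_1^\circ$ like $Z_1$, with $c_t$ in place of $\hat a_t$, and let $M_1=Z_1-Z_1^\circ$. Since $Z_1^\circ$ is a function of $\mathcal I$, we have $\mathbb E[Z_1^\circ Z_2]=0$.

Given $\mathcal Y$, the variable $M_1$ is a sum of martingale differences. Since $p_{\beta_t}\le sp_{\hat a_t}$, (3), (4) and (19) give
$$\mathbb E[M_1\mid\mathcal Y]=0,\qquad\mathbb EM_1^2\le s\sum_{t\le m}\mathbb E\,p_{\hat a_t}[(h_{\hat a_t}-h_{c_t})^2]\le2B^2\cdot5k.$$

Let $\varphi_\alpha=h_\alpha-\mu$ on tuples, and choose $\varphi_\alpha(\perp)$ so that $\mathbb E_\nu\varphi_\alpha=0$. By Lemma 1,
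$$\mathbb E[Z_2\mid\mathcal I,\mathcal Y]=\sum_{t>m}\varphi_{\beta_t}(Y_t)=\sum_{t>m}\varphi_{\alpha^*}(Y_t)+M_2,$$
where $M_2=\sum_{t>m}(\varphi_{\beta_t}-\varphi_{\alpha^*})(Y_t)$. The variable $M_1$ is a function of $(\mathcal I,\mathcal Y)$ and is orthogonal to every function of $\mathcal Y$. Hence $\mathbb E[Z_1Z_2]=\mathbb E[M_1M_2]$.

For fixed $\beta$, put $\chi=\varphi_\beta-\varphi_{\alpha^*}$. Since $\mathbb E_\nu\chi=0$ and $\nu(\perp)\ge1/2$, Cauchy–Schwarz gives $\nu(\perp)\chi(\perp)^2\le\sum_x\nu(x)\chi(x)^2$. Therefore
$$\mathbb E_\nu\chi^2\le2\sum_x\nu(x)\chi(x)^2\le p_\beta[(h_\beta-h_{\alpha^*})^2]\le2B^2R(\beta).$$
As $M_2$ is a sum of martingale differences, (19) yields $\mathbb EM_2^2\le2B^2k\ln(64k)$. Substituting $2\,\mathbb E[M_1M_2]\le\mathbb EM_1^2+\mathbb EM_2^2$ into (20) proves the lemma. □

## E PROOF OF THEOREM 3

Orthogonality of martingale differences shows that an online average has $\mathrm{Reg}_n=\sum_t\mathbb E[V(\beta_t)-V^*]$.

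Take $N=(1280n)^2$. Give half of the tuples the sign $\chi(x)=1$ and the others the sign $-1$. Let the two samplers be $(1\pm\chi/2)/N$. Their mixtures are $(1+\xi\chi)/N$ with $|\xi|\le1/2$.

Draw $\theta$ from the density $2\cos^2(\pi\theta)$ on $[-1/2,1/2]$, whose Fisher information is $4\pi^2$. Given $\theta$, independently set $y(x)=B/(2N)$ with probability $(1+\theta\chi(x))^2/4$, and $y(x)=0$ otherwise. Then (1) holds.

Let $f_\pm$ be the fractions of nonzero values in the two halves. The second moment of the single-draw estimate under mixture $\xi$ is
$$\frac{B^2}8\Big(\frac{f_+}{1+\xi}+\frac{f_-}{1-\xi}\Big).$$
Replacing $f_\pm$ by their conditional means turns this into
$$\frac{B^2}{16}\Big(1+\frac{(\xi-\theta)^2}{1-\xi^2}\Big).$$
Each fraction has conditional variance at most $1/(2N)$. So the supremum over $\xi$ of the replacement error has expectation at most $B^2/(2\sqrt N)$. Comparing the mixture $\xi_t$ of round $t$ with the mixture $\theta$, and averaging over tables, gives
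$$\mathbb E[V(\beta_t)-V^*]\ge\frac{B^2}{16}\mathbb E(\xi_t-\theta)^2-\frac{B^2}{\sqrt N}.$$

The history before round $t$ can be simulated from $t-1$ independent Bernoulli variables of each of the two types. Each has Fisher information at most $16/7$ about $\theta$.

The van Trees inequality [7] states that, for a regular model and a smooth prior vanishing at the ends of its interval, the Bayes squared error is at least $1/(I_0+I)$. Here $I_0$ is the Fisher information of the prior and $I$ bounds that of the observation. Thus
$$\mathbb E(\xi_t-\theta)^2\ge\frac1{4\pi^2+5(t-1)}\ge\frac1{40t}.$$
Since $\sum_{t\le n}1/t\ge\ln n+\frac12$ and $n/\sqrt N=1/1280$, the regret averaged over tables is at least $B^2(\ln n)/640$. Some table has regret at least this average. □
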